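# A short proof of strong convergence of a modified proximal point algorithm for minimization, variational inequality and fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sow's viscosity proximal point algorithm seeks a point of a real Hilbert space that minimizes a convex function, solves an inverse strongly monotone variational inequality, and is fixed by a sequence of quasi-nonexpansive mappings. We give a short, self-contained proof of its strong convergence under the original hypotheses: a common solution exists, the parameters satisfy the standard control conditions, and the mappings satisfy a summability and a demiclosedness condition. The proof rests on one recursive inequality and one use of weak compactness. It needs no preliminary bound on the iterates, no division into monotone and non-monotone cases, and no estimate of the distance between consecutive iterates. An application to monotone inclusions is included.

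*Keywords:* Proximal point algorithm, Viscosity approximation, Quasi-nonexpansive mappings, Variational inequality problem.

*2010 MSC:* 47H09, 47J25.

## 1. Introduction

Throughout, $K$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_K$ is the metric projection onto $K$. Given $\alpha>0$, an operator $A:K\to H$ is *$\alpha$-inverse strongly monotone* if
$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,\qquad x,y\in K.$$
Such an operator is monotone and $1/\alpha$-Lipschitz. Its variational inequality has the solution set
$$VI(A,K)=\{p\in K:\ \langle Ap,w-p\rangle\ge0\ \text{ for all } w\in K\}.$$
When this set is nonempty, the iteration $x_{n+1}=P_K(x_n-\theta_nAx_n)$ with suitable step sizes converges weakly to one of its points [10]. Likewise, the proximal point algorithm of Martinet [12] and Rockafellar [15] approximates minimizers of convex functions weakly. Güler [9] showed that it can fail to converge in norm.

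A mapping $T:K\to K$ is *quasi-nonexpansive* if its fixed point set $Fix(T)$ is nonempty and $\|Tx-p\|\le\|x-p\|$ for all $x\in K$ and $p\in Fix(T)$. To obtain convergence in norm, Moudafi's viscosity method [14] averages each step with a contraction $f$. For a sequence of mappings $S_n$ it reads
$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)S_nx_n. \tag{1.1}$$

Sow [17, Theorem 3.1] studied (1.1) when $S_n$ consists of a proximal step, a projection step and two evaluations of a quasi-nonexpansive mapping $T_n$. The proof there first bounds the iterates, and then combines Xu's lemma [18] with the two-case argument of Maingé [11]. Weak limits are identified through the resolvent identity, the demiclosedness principle for nonexpansive mappings, and the maximal monotonicity of $A$ plus the normal cone of $K$.

There are two established ways to shorten proofs of this kind. The first places the case distinction inside a lemma on real sequences, as Saejung and Yotkaew [16] do; see [4, Lemma 3.1] for a recent relative. The second appeals to a general convergence theorem, as in [1], together with composition rules such as those of [6]. The closest general theorem is the following, stated for a single contraction.

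**Theorem 1.1 (Aoyama and Kohsaka [3]; see also [2]).** *Let $S_n:K\to K$ be quasi-nonexpansive with $F=\bigcap_n Fix(S_n)\ne\emptyset$, and let $f:K\to K$ be a contraction. Let $\alpha_n\in(0,1]$ satisfy $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$. Suppose that every bounded sequence $\{w_n\}\subset K$ has these properties:*

*(S) if $\|w_n-p\|-\|S_nw_n-p\|\to0$ for some $p\in F$, then $w_n-S_nw_n\to0$;*

*(Z) if $w_n-S_nw_n\to0$, then all weak cluster points of $\{w_n\}$ lie in $F$.*

*Then the sequence (1.1) converges strongly to the fixed point of $P_Ff$.*

**Remark 1.2.** In the usual recursion for (1.1), the negative term gives information about $x_n$, while the error term involves $x_{n+1}$. The customary link between them is that $x_{n+1}-x_n\to0$ along the relevant indices, which (S) provides. Sow's hypotheses do not imply (S), as Example 3.3 shows, so Theorem 1.1 does not apply directly. The same issue arises in Case 2 of the proof in [17], where a limit inequality stated for $x_{\tau(n)}$ is used for $x_{\tau(n)+1}$ without explanation.

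We prove Sow's theorem in full by two devices. First, we measure the error by a weighted mean of two squared distances within one iteration. The negative term and the error term then refer to the *same* iterate, so no link is needed. Second, we keep a negative quadratic part in the error term. That term then reaches a given positive level only on a ball disjoint from the solution set, and weak compactness of this ball replaces both the boundedness proof and the case distinction. Weak limits are identified from the descent inequalities themselves, so the three tools used for that purpose in [17] also drop out.

The one-step inequalities below are standard. The idea of examining only the indices at which descent fails comes from [11, 16], and the closing product estimate is the elementary case of Xu's lemma. A shift of the point at which an iteration is observed also underlies the correspondence between Halpern and Tikhonov schemes [7]. Our contribution is the arrangement just described.

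## 2. Preliminaries

Besides Banach's contraction principle, we use the following textbook facts [5].

- Closed balls of $H$ are weakly sequentially compact, and weakly convergent sequences are bounded.
- Closed convex sets are weakly closed. Hence lower semicontinuous convex functions are weakly lower semicontinuous.
- The projection onto a nonempty closed convex set $C$ is nonexpansive, and $\langle x-P_Cx,p-P_Cx\rangle\le0$ for $p\in C$.
- If $\phi:K\to(-\infty,+\infty]$ is proper, convex and lower semicontinuous and $x\in H$, then $\phi+\frac12\|\cdot-x\|^2$ has a unique minimizer on $K$.

**Definition 2.1.** For $T:K\to K$, the mapping $I-T$ is *demiclosed at $0$* if $w_n\rightharpoonup p$ and $w_n-Tw_n\to0$ together imply $Tp=p$.

The next two lemmas are classical, and we include their proofs.

**Lemma 2.2.** *Let $\phi$ and $x$ be as above, and let $u$ minimize $\phi+\frac12\|\cdot-x\|^2$ on $K$. For every $w\in K$ with $\phi(w)<\infty$,*
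$$\|x-u\|^2+2\big(\phi(u)-\phi(w)\big)\le\|x-w\|^2-\|u-w\|^2.$$

**Proof.** Compare $u$ with $u+t(w-u)$, use convexity of $\phi$, divide by $t$ and let $t\downarrow0$. This gives $\phi(u)-\phi(w)\le\langle u-x,w-u\rangle$. Twice the right side equals $\|x-w\|^2-\|u-w\|^2-\|x-u\|^2$. $\square$

**Lemma 2.3 (Minty [13], Dotson [8]).** *If $A:K\to H$ is monotone and continuous and $T:K\to K$ is quasi-nonexpansive, then*
$$VI(A,K)=\{p\in K:\ \langle Aw,p-w\rangle\le0\ \text{ for all }w\in K\},$$
$$Fix(T)=\{p\in K:\ \|Tw-p\|^2\le\|w-p\|^2\ \text{ for all }w\in K\}.$$
*In particular, both sets are closed and convex.*

**Proof.** The inclusions "$\subset$" follow from monotonicity and quasi-nonexpansiveness. For the first converse, replace $w$ by $p+t(w-p)$, divide by $t$ and let $t\downarrow0$. For the second, take $w=p$. Each displayed condition is a continuous affine inequality in $p$, since $\|p\|^2$ cancels in the second. $\square$

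## 3. Strong convergence theorems

The following is [17, Theorem 3.1], with the limit named and without the restriction $\theta_n<1$ imposed there.

**Theorem 3.1.** *Let $A:K\to H$ be $\alpha$-inverse strongly monotone, let $f:K\to K$ be a contraction with coefficient $b\in[0,1)$, and let $g:K\to(-\infty,+\infty]$ be proper, convex and lower semicontinuous. Let $T_n:K\to K$, $n\ge0$, be quasi-nonexpansive, and suppose that*
$$\Gamma:=\bigcap_{n\ge0}Fix(T_n)\cap VI(A,K)\cap\operatorname{argmin}_Kg\ne\emptyset.$$
*Starting from any $x_0\in K$, define*
$$\begin{cases}
u_n=\operatorname{argmin}_{u\in K}\Big[g(u)+\dfrac1{2\lambda_n}\|u-x_n\|^2\Big],\\
z_n=P_K(u_n-\theta_nAu_n),\\
y_n=\beta_nz_n+(1-\beta_n)T_nz_n,\\
x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)T_ny_n,
\end{cases}\tag{3.1}$$
*where $\alpha_n,\beta_n\in[0,1]$ and*
$$\alpha_n\to0,\quad\sum_n\alpha_n=\infty,\quad\liminf_n\beta_n(1-\beta_n)>0,\quad\theta_n\in[a,c]\subset(0,2\alpha),\quad\inf_n\lambda_n>0.$$
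*Assume also that:*

*(a) $\sum_n\sup_{x\in C}\|T_{n+1}x-T_nx\|<\infty$ for every bounded $C\subset K$, and the pointwise limit $T=\lim_nT_n$ satisfies $Fix(T)=\bigcap_nFix(T_n)$;*

*(b) $I-T$ is demiclosed at $0$.*

*Then $\{x_n\}$ converges strongly to the unique $q\in\Gamma$ with $q=P_\Gamma f(q)$.*

**Proof.** The set $\operatorname{argmin}_Kg$ is a sublevel set of $g$, so Lemma 2.3 shows that $\Gamma$ is closed and convex. Let $q$ be the unique fixed point of the contraction $P_\Gamma f$, and put
$$s_n=\|x_n-q\|^2,\qquad d_n=\|x_n-q\|^2-\|y_n-q\|^2.$$

**Step 1.** *We have $d_n\ge0$. If $x_n\rightharpoonup p$ and $d_n\to0$ along a subsequence, then $p\in\Gamma$.*

For all $n$ and all $w\in K$,
$$\|x_n-u_n\|^2+2\lambda_n\big(g(u_n)-g(q)\big)\le\|x_n-q\|^2-\|u_n-q\|^2,\tag{3.2}$$
$$\Big(1-\frac c{2\alpha}\Big)\|u_n-z_n\|^2+2\theta_n\langle Aw,z_n-w\rangle\le\|u_n-w\|^2-\|z_n-w\|^2,\tag{3.3}$$
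$$\beta_n(1-\beta_n)\|z_n-T_nz_n\|^2\le\|z_n-q\|^2-\|y_n-q\|^2.\tag{3.4}$$
Indeed, (3.2) is Lemma 2.2 for $\phi=\lambda_ng$ and $x=x_n$. Inequality (3.3) is the same lemma for $\phi=\theta_n\langle Au_n,\cdot\rangle$ and $x=u_n$, where the minimizer is $z_n$, combined with
$$\langle Au_n-Aw,z_n-w\rangle\ge\alpha\|Au_n-Aw\|^2-\|Au_n-Aw\|\,\|u_n-z_n\|\ge-\frac{\|u_n-z_n\|^2}{4\alpha}.$$
Inequality (3.4) follows from $\|T_nz_n-q\|\le\|z_n-q\|$ and the identity
$$\|y_n-q\|^2=\beta_n\|z_n-q\|^2+(1-\beta_n)\|T_nz_n-q\|^2-\beta_n(1-\beta_n)\|z_n-T_nz_n\|^2.$$

For $w=q$, every term on the left of (3.2)–(3.4) is nonnegative, and the right sides add up to $d_n$. Thus $d_n\ge0$, and along the given subsequence
$$x_n-u_n\to0,\qquad u_n-z_n\to0,\qquad z_n-T_nz_n\to0,\qquad g(u_n)\to g(q).$$
Along it, $u_n$ and $z_n$ therefore converge weakly to $p\in K$ and stay in a bounded set $C\subset K$. We check the three conditions defining $\Gamma$.

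- Weak lower semicontinuity gives $g(p)\le g(q)$, so $p$ minimizes $g$.
- For each $w\in K$, the right side of (3.3) tends to $0$. As $\theta_n\ge a$, we get $\langle Aw,p-w\rangle\le0$. Hence $p\in VI(A,K)$ by Lemma 2.3.
- By (a), $\|T_nz_n-Tz_n\|\le\sum_{k\ge n}\sup_{x\in C}\|T_{k+1}x-T_kx\|\to0$. Hence $z_n-Tz_n\to0$, and (b) gives $p\in Fix(T)=\bigcap_kFix(T_k)$.

**Step 2.** *The recursion.* Put $\kappa=1-b$, $v=f(q)-q$ and $M=\|v\|^2/\kappa$, and define
$$E_n=\alpha_ns_n+(1-\alpha_n)\|y_n-q\|^2=s_n-(1-\alpha_n)d_n,$$
$$h(x)=2\langle v,x-q\rangle-\kappa\|x-q\|^2=M-\kappa\|x-q-v/\kappa\|^2.$$
Then $0\le E_n\le s_n$ and $h\le M$. Also $h\le0$ on $\Gamma$, because $q=P_\Gamma f(q)$. By (3.1),
$$x_{n+1}-q-\alpha_nv=\alpha_n\big(f(x_n)-f(q)\big)+(1-\alpha_n)(T_ny_n-q).$$
Take the inner product with $2(x_{n+1}-q)$. The Cauchy–Schwarz inequality and $2rt\le r^2+t^2$ give
$$\begin{aligned}
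2s_{n+1}-2\alpha_n\langle v,x_{n+1}-q\rangle
&\le\alpha_nb\,(s_n+s_{n+1})+(1-\alpha_n)\big(\|y_n-q\|^2+s_{n+1}\big)\\
&=E_n-\kappa\alpha_ns_n+(1-\kappa\alpha_n)s_{n+1}.
\end{aligned}$$
Since $s_n\ge E_n$, it follows that
$$E_{n+1}+(1-\alpha_{n+1})d_{n+1}=s_{n+1}\le(1-\kappa\alpha_n)E_n+\alpha_nh(x_{n+1}).\tag{3.5}$$

**Step 3.** *Convergence.* Fix $\varepsilon>0$. We claim that, from some index $m$ on,
$$E_{n+1}\le(1-\kappa\alpha_n)E_n+\varepsilon\alpha_n.\tag{3.6}$$
Whenever (3.6) fails, (3.5) yields
$$0\le(1-\alpha_{n+1})d_{n+1}<\alpha_n\big(h(x_{n+1})-\varepsilon\big)\le\alpha_nM.$$
Suppose this happens infinitely often. Along these indices $d_{n+1}\to0$, and $x_{n+1}$ lies in the closed ball $\{h\ge\varepsilon\}$. A subsequence of these points converges weakly to a point $p$ of that ball. Step 1 gives $p\in\Gamma$, so $h(p)\le0$, a contradiction. This proves the claim.

Iterating (3.6) and using $\sum_n\alpha_n=\infty$, we obtain
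$$E_{n+1}-\frac\varepsilon\kappa\le\Big(E_m-\frac\varepsilon\kappa\Big)\prod_{k=m}^n(1-\kappa\alpha_k)\longrightarrow0.$$
As $\varepsilon$ is arbitrary, $E_n\to0$. By (3.5), $\|x_{n+1}-q\|^2\le E_n+\alpha_nM\to0$. $\square$

**Remark 3.2.** Hypotheses (a) and (b) enter only in the last item of Step 1. They can therefore be replaced by the following form of condition (Z): for all indices $n_1<n_2<\cdots$ and points $w_k\in K$,
$$w_k\rightharpoonup p\ \text{ and }\ w_k-T_{n_k}w_k\to0\quad\Longrightarrow\quad p\in\bigcap_nFix(T_n).\tag{3.7}$$

The next example, which is not needed for the proof, shows that (S) can fail under the hypotheses of Theorem 3.1.

**Example 3.3.** Let $K=H=\ell_2$ with its standard basis $\{e_k\}_{k\ge1}$. For $k\ge2$ set
$$Te_k=(1-2/k)e_k,\qquad T\big((1-1/k)e_k\big)=(1-1/k)e_1,$$
and set $Tx=0$ at all other points. Then $Fix(T)=\{0\}$ and $\|Tx\|\le\|x\|$, so $T$ is quasi-nonexpansive. We have $\|e_k-Te_k\|=2/k$ for $k\ge2$, and $\|x-Tx\|\ge\|x\|$ at all other points. Hence $|\langle x,e_j\rangle|\le j\|x-Tx\|$ for all $x$ and $j$, so $I-T$ is demiclosed at $0$.

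Take $A=0$, $g=0$, $\beta_n=\frac12$ and $T_n=T$. Then (3.1) is (1.1) with $S_n=S:=T\circ\frac12(I+T)$. Since $Se_k=(1-1/k)e_1$ for $k\ge2$, we have $\|e_k\|-\|Se_k\|\to0$, whereas $\|e_k-Se_k\|\ge1$.

## 4. Application

Let $B$ be a monotone, possibly multivalued, operator on $H$ with $\overline{D(B)}\subset K\subset R(I+rB)$ for all $r>0$. Its resolvents $J_r=(I+rB)^{-1}$ restrict to nonexpansive self-mappings of $K$ with $Fix(J_r)=B^{-1}(0)$.

**Theorem 4.1.** *Let $A$, $f$, $g$ and the parameters $\alpha_n,\beta_n,\theta_n,\lambda_n$ be as in Theorem 3.1, and let $B$ be as above. Suppose that $\inf_nr_n>0$ and*
$$\Gamma:=B^{-1}(0)\cap VI(A,K)\cap\operatorname{argmin}_Kg\ne\emptyset.$$
*Then the sequence (3.1) with $T_n=J_{r_n}$ converges strongly to the fixed point of $P_\Gamma f$.*

**Proof.** By Remark 3.2 it suffices to verify (3.7), which is a standard property of resolvents. Suppose that $w_k\rightharpoonup p$ and $w_k-p_k\to0$, where $p_k=J_{r_{n_k}}w_k$. Then $p_k\rightharpoonup p\in K$, and $\xi_k=(w_k-p_k)/r_{n_k}\in Bp_k$ tends to $0$. Since $p-J_1p\in BJ_1p$, monotonicity gives
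$$0\le\langle p_k-J_1p,\ \xi_k-(p-J_1p)\rangle\longrightarrow-\|p-J_1p\|^2.$$
Thus $p=J_1p$, that is, $p\in B^{-1}(0)$. $\square$

In particular, the assumption $\sum_n|r_{n+1}-r_n|<\infty$ of [17, Theorem 4.2] is unnecessary. We retain $\alpha_n\to0$, which is not listed in that statement but is required by its proof.

## 5. Conclusion

Sow's theorem follows from three standard descent inequalities and the recursion (3.5). Outside a ball that misses the solution set, the error term in (3.5) is at most $\varepsilon\alpha_n$. Inside that ball, it is eventually absorbed by the descent from the same iterate. The argument never compares consecutive iterates, which is why it covers mappings for which condition (S) fails.
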